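\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Utrain}{U^{\mathrm{train}}}
\newcommand{\Uval}{U^{\mathrm{val}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\B}{B}

\title{Recursive PAC-Bayes: A Short Proof\\ from the Variance of a Binomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Recursive PAC-Bayes bound certifies a sequence of randomized classifiers,
each of which serves as the prior for the next. Its published proof is a
reduction, through the PAC-Bayes-split-kl and PAC-Bayes-kl inequalities, to
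Maurer's bound of $2\sqrt m$ on an exponential moment of a binomial with $m$
trials. All the analytic work lies in that last bound. Its standard proof
needs Stirling's formula with remainder, an estimate of a singular Riemann
sum, and a numerical check of seven small cases.

We give a self-contained proof of the Recursive PAC-Bayes bound, with the
original constants, that needs none of the three. We write the exponential
moment as an integral of the mean deviation of a binomial. The triangle and
Cauchy--Schwarz inequalities then give exactly $2\sqrt m$, for all $m\ge1$ at
once. Separately, we show that the factor $6$ inside the logarithm of the
bound can be lowered to $2$.
\end{abstract}

\section{Introduction}

PAC-Bayesian bounds control the expected loss of a randomized classifier by
its empirical loss and its divergence from a prior \citep{McA98}. Data spent
on learning the prior are normally unavailable for evaluating the bound.
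Recursive PAC-Bayes \citep{WZCS24} recovers them by comparing each posterior
with a scaled copy of its prior, and then treating that prior as the posterior
of an earlier step. The resulting bound is the central theorem of the thesis
of \citet[Theorem~3.5]{Zha24}, and it is the theorem we prove here.

The thesis derives it from the PAC-Bayes-split-kl inequality (Theorem~3.4
there), which it derives from the PAC-Bayes-kl inequality (Theorem~3.1 there).
The latter is quoted from \citet{See02} and \citet{Mau04}. The dependence is
essential: with a single recursion step, the theorem \emph{is} the upper half
of the PAC-Bayes-kl inequality. A complete proof must therefore account for
the term $\ln(2\sqrt m)$ in that inequality. This term comes from an
exponential moment bound known as the $\kl$ lemma, which is the only laborious
step in the chain.

Our contribution is a proof of the $\kl$ lemma that takes a few lines,
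estimates no factorials, and treats all sample sizes alike. We then go from
the lemma to the theorem in one pass. The ingredients of that pass are not
ours: the change of measure is the usual one \citep{See02,Mau04}, and the
threshold decomposition and the recursion are due to \citet{WZCS24}, who build
on \citet{WS22}. Apart from calculus, the whole proof uses only the
inequalities of Markov, Jensen, and Cauchy--Schwarz.

Section~\ref{sec:idea} reviews earlier approaches to the lemma and explains
ours. Section~\ref{sec:lemma} proves the lemma, Section~\ref{sec:main} proves
the theorem, and Section~\ref{sec:discussion} compares the old and new proofs.
Appendix~\ref{app}, which the main proof does not use, improves the constant.

\section{The evolution of the kl lemma and the idea of the proof}
\label{sec:idea}

Write $\KL(\rho\|\pi)$ for the Kullback--Leibler divergence. For
$a,p\in[0,1]$ and $\varepsilon\in[0,\infty]$ put
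\[
\kl(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p},
\qquad
\kl^{-1,+}(a,\varepsilon)=\max\{p\in[0,1]:\kl(a\|p)\le\varepsilon\},
\]
with the usual conventions at the boundary. The function $\kl$ is jointly
convex, since each of its two terms is a perspective of $x\ln x$.

Fix $m\ge1$. Let $N_q$ be binomial with $m$ trials and bias $q$, and let
$P_k(q)=\binom mk q^k(1-q)^{m-k}$. Whenever $P_k(p)>0$, we have
$e^{m\kl(k/m\|p)}=P_k(k/m)/P_k(p)$. Hence, for every $p\in[0,1]$,
\begin{equation}\label{eq:xi}
\E\big[e^{m\kl(N_p/m\|p)}\big]\le\xi(m):=\sum_{k=0}^m P_k(k/m).
\end{equation}
The quantity $\xi(m)$ is the Shtarkov sum of the Bernoulli model
\citep{Sht87}. The task is to show that $\xi(m)\le2\sqrt m$.

\subsection{Term-by-term estimates}
Bounding each term by $1$ gives the constant $m+1$ of \citet{See02}, which is
too weak for the theorem. \citet{Mau04} applies two-sided Stirling bounds to
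the three factorials in $\binom mk$. He then proves that
$\sum_{0<k<m}(k(m-k))^{-1/2}\le\pi$ by comparison with an integral, and
obtains $\xi(m)\le e^{1/(12m)}\sqrt{\pi m/2}+2$. This settles $m\ge8$, and the
other values are checked by computation \citep[Lemma~19]{GLL15}. The recent
textbook of \citet{Sel25} also goes through Stirling's formula.

\subsection{Mixtures and exact expansions}
\citet{WST95} show that the Krichevsky--Trofimov mixture is within a factor
$2\sqrt m$ of the maximum likelihood on every binary sequence. This implies
the lemma for all $m$. It requires an explicit formula for the mixture and a
monotonicity analysis of the resulting ratio in two integer variables.
\citet{JJKO23} use the regret of a betting strategy to get a time-uniform
PAC-Bayes-kl inequality with constant
$\sqrt\pi\,\Gamma(m+1)/\Gamma(m+\frac12)$. One can also first prove the
Abel-type identity $\xi(m)=\sum_{i=0}^m m!/((m-i)!\,m^i)$, found for example
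in \citet{Agr20}, and then estimate the new sum.

\subsection{Integration over the bias (new)}
We write each $P_k(k/m)$ as an integral of the derivative $P_k'$, and sum over
$k$ \emph{before} estimating anything. The binomial coefficients are absorbed
into an expectation, and only the mean deviation of $N_q$ remains.

Controlling a maximum by integrating a derivative is a classical device; see
\citet{Dav77} for its use in hypothesis testing. Shtarkov sums are also known
to reflect the length of the parameter set, asymptotically for regular models
\citep{Ris96} and exactly for Gaussian location models \citep{Mou23}. We are
not aware of an earlier proof of the $\kl$ lemma along these lines.

\section{The kl lemma}\label{sec:lemma}

\begin{lemma}[$\kl$ Lemma]\label{lem:kl}
For all $m\ge1$ and $p\in[0,1]$,
\[
\E\big[e^{m\kl(N_p/m\|p)}\big]\le\xi(m)\le2\sqrt m.
\]
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:xi}. For $0<q<1$ we have
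$P_k'(q)=P_k(q)\frac{k-mq}{q(1-q)}$. Integrate this over $0<q<k/m$ and sum
over $k$. Since $\sum_kP_k(0)=1$, we get
\begin{equation}\label{eq:identity}
\xi(m)=1+\int_0^1\frac{\E[(N_q-mq)_+]}{q(1-q)}\,dq,
\end{equation}
where $x_+=\max\{x,0\}$. The variable $N_q-mq$ is a sum of $m$ independent
centered Bernoulli variables. For each of them, both the expected positive
part and the variance equal $q(1-q)$. Subadditivity of $x_+$ and the
Cauchy--Schwarz inequality give, respectively,
\[
\E[(N_q-mq)_+]\le mq(1-q),
\qquad
\E[(N_q-mq)_+]=\tfrac12\E|N_q-mq|\le\tfrac12\sqrt{mq(1-q)}.
\]
Put $u=2\min\{q,1-q\}$. Then $4q(1-q)=u(2-u)\ge u$, so the integrand in
\eqref{eq:identity} is at most $\min\{m,\sqrt{m/u}\}$. When $q$ is uniform on
$[0,1]$, so is $u$. Therefore
\[
\xi(m)\le1+\int_0^{1/m}m\,du+\int_{1/m}^1\sqrt{\frac mu}\,du
=1+1+(2\sqrt m-2)=2\sqrt m.\qedhere
\]
\end{proof}

\section{Recursive PAC-Bayes bound}\label{sec:main}

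Let $\HH$ be a set of classifiers, $\ell$ the zero-one loss, and
$L(h)=\E_{(X,Y)\sim\DD}[\ell(h(X),Y)]$. We abbreviate $\E_{h\sim\rho}$ to
$\E_\rho$ and assume that all maps are jointly measurable. A sample $S$ of $n$
independent points from $\DD$ is divided, without looking at the points, into
disjoint parts $S_1,\dots,S_T$. Put
\[
\Utrain_t=S_1\cup\dots\cup S_t,\qquad
\Uval_t=S_t\cup\dots\cup S_T,\qquad
m_t=|\Uval_t|\ge1.
\]
Let $\pi_0^*,\dots,\pi_T^*$ be distributions on $\HH$, where $\pi_t^*$ depends
on the sample only through $\Utrain_t$. In particular, $\pi_0^*$ uses no data.
Let $\gamma_2,\dots,\gamma_T\ge0$, where $\gamma_t$ depends on the sample only
through $\Utrain_{t-1}$, and set $\gamma_1=0$.

At step $t$, each $(X,Y)\in\Uval_t$ is paired with a fresh draw
$h'\sim\pi_{t-1}^*$. Conditionally on $(\pi_{t-1}^*,\gamma_t)$, the $m_t$
triples $Z=(X,Y,h')$ are thus independent with law $\DD\times\pi_{t-1}^*$.
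The excess loss is
\[
f_t(h,Z)=\ell(h(X),Y)-\gamma_t\,\ell(h'(X),Y).
\]
For $t\ge2$ let $K_t=3$, and let $b_{t|0}\le\dots\le b_{t|3}$ be the numbers
$-\gamma_t,0,1-\gamma_t,1$ in sorted order. For $t=1$ let $K_1=1$ and
$(b_{1|0},b_{1|1})=(0,1)$. With $\alpha_{t|j}=b_{t|j}-b_{t|j-1}\ge0$,
telescoping gives
\begin{equation}\label{eq:split}
f_t=-\gamma_t+\sum_{j=1}^{K_t}\alpha_{t|j}\,\one[f_t\ge b_{t|j}].
\end{equation}
Let $\hat F_{t|j}(h)$ be the average of $\one[f_t(h,Z)\ge b_{t|j}]$ over the
$m_t$ triples, and let $F_{t|j}(h)$ be its mean under $\DD\times\pi_{t-1}^*$.

\begin{theorem}[Recursive PAC-Bayes Bound, \citealp{WZCS24,Zha24}]
\label{thm:rpb}
Let $\delta\in(0,1)$. For a distribution $\rho$ on $\HH$ define
\begin{align*}
\varepsilon_t(\rho)&=\frac1{m_t}\Big(\KL(\rho\|\pi_{t-1}^*)
  +\ln\frac{2K_tT\sqrt{m_t}}{\delta}\Big),\\
\Ex_t(\rho)&=-\gamma_t+\sum_{j=1}^{K_t}\alpha_{t|j}
  \kl^{-1,+}\big(\E_\rho[\hat F_{t|j}],\varepsilon_t(\rho)\big).
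\end{align*}
Let $\B_1(\rho)=\Ex_1(\rho)$, and let
$\B_t(\rho)=\Ex_t(\rho)+\gamma_t\B_{t-1}(\pi_{t-1}^*)$ for $t\ge2$. With
probability at least $1-\delta$, simultaneously for all
$t\in\{1,\dots,T\}$ and all $\rho$,
\[
\E_\rho[L]\le\B_t(\rho),
\]
and the inequality is strict unless both $\gamma_t=0$ and $\E_\rho[L]=1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the event.} Define
\[
W_{t|j}=\E_{\pi_{t-1}^*}\Big[e^{m_t\kl(\hat F_{t|j}(h)\|F_{t|j}(h))}\Big],
\qquad
W=\sum_{t=1}^T\sum_{j=1}^{K_t}\frac{W_{t|j}}{2K_tT\sqrt{m_t}}.
\]
Given $(\pi_{t-1}^*,\gamma_t)$, and for fixed $h$, the count
$m_t\hat F_{t|j}(h)$ is binomial with bias $F_{t|j}(h)$. Lemma~\ref{lem:kl}
and Tonelli's theorem give $\E[W_{t|j}]\le2\sqrt{m_t}$, so $\E[W]\le1$. By
Markov's inequality, $W<1/\delta$ with probability at least $1-\delta$. Fix
such an outcome.

\emph{Step 2: change of measure.} Suppose that $\KL(\rho\|\pi_{t-1}^*)$ is
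finite, and let $\varphi=d\rho/d\pi_{t-1}^*$. Jensen's inequality, first for
$\kl$ and then for $\ln$, gives
\begin{align*}
m_t\kl\big(\E_\rho[\hat F_{t|j}]\,\big\|\,\E_\rho[F_{t|j}]\big)
  -\KL(\rho\|\pi_{t-1}^*)
&\le\E_\rho\Big[\ln\frac{e^{m_t\kl(\hat F_{t|j}\|F_{t|j})}}{\varphi}\Big]\\
&\le\ln W_{t|j}<\ln\frac{2K_tT\sqrt{m_t}}{\delta}.
\end{align*}
The $\kl$ term on the left is thus strictly less than $\varepsilon_t(\rho)$.
It follows that
\begin{equation}\label{eq:level}
\E_\rho[F_{t|j}]\le
\kl^{-1,+}\big(\E_\rho[\hat F_{t|j}],\varepsilon_t(\rho)\big).
\end{equation}
By continuity of $\kl$ in its second argument, \eqref{eq:level} is strict
unless $\E_\rho[F_{t|j}]=1$. Both conclusions also hold when
$\KL(\rho\|\pi_{t-1}^*)=\infty$, since the right side is then $1$.

\emph{Step 3: recursion.} Multiply \eqref{eq:level} by $\alpha_{t|j}$, sum
over $j$, and use the expectation of \eqref{eq:split}:
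\begin{equation}\label{eq:excess}
\E_\rho[L]-\gamma_t\E_{\pi_{t-1}^*}[L]
=-\gamma_t+\sum_{j=1}^{K_t}\alpha_{t|j}\E_\rho[F_{t|j}]\le\Ex_t(\rho).
\end{equation}
For $t=1$ this is the claimed bound. For $t\ge2$, add $\gamma_t$ times the
induction hypothesis $\E_{\pi_{t-1}^*}[L]\le\B_{t-1}(\pi_{t-1}^*)$.

For strictness, note that \eqref{eq:excess} is strict unless its left side
equals $-\gamma_t+\sum_j\alpha_{t|j}=1$. That forces $\E_\rho[L]=1$ and
$\gamma_t\E_{\pi_{t-1}^*}[L]=0$. If this happens with $\gamma_t>0$, then
$\pi_{t-1}^*$ has loss $0$, and so the induction hypothesis is strict.
\end{proof}

\paragraph{Discussion}
\begin{itemize}
\item The constants are those of \citet[Theorem~3.5]{Zha24}: $m_1=n$, and
$2K_tT$ equals $2T$ for $t=1$ and $6T$ for $t\ge2$. Since $\rho$ is arbitrary,
every data-dependent family of posteriors is covered.
\item The original lists the values of $f_t$ in the order
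$-\gamma_t,0,1-\gamma_t,1$, which presupposes $0\le\gamma_t\le1$. On that
range the two definitions of $\B_t$ agree. Sorting extends the statement to
$\gamma_t>1$.
\item The original asserts a strict inequality with no exception. The
exception in Theorem~\ref{thm:rpb} is necessary: if $\gamma_t=0$, then
$\B_t(\rho)\le1$ on every sample, so strictness is impossible for a classifier
that always errs.
\end{itemize}

\section{Discussion}\label{sec:discussion}

Written out in full, the earlier proof consists of Stirling's formula with
remainder, a Riemann sum estimate, seven numerical cases, and the passage
through two intermediate PAC-Bayes inequalities. Here the first three are
replaced by identity~\eqref{eq:identity} and the variance of a binomial, and
the passage is carried out directly on a single event. The simplification lies
mainly in the first of these changes.

The identity also shows where the two familiar constants come from. The
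triangle inequality alone gives $m+1$. Using the variance as well, except for
biases within $1/(2m)$ of an endpoint, gives $2\sqrt m$. The longer arguments
of Section~\ref{sec:idea} yield more in other respects, namely the sharp
leading term $\sqrt{\pi m/2}$ or uniformity in $m$. The Recursive PAC-Bayes
bound needs neither.

\appendix
\section{The thresholds need no union bound}\label{app}

The factor $K_t$ pays for treating the thresholds separately. We remove it by
applying the bound on $\xi$ to the optimal wealth of a bettor, a one-sided
version of the statistic of \citet{JJKO23}. They observed that all relaxations
of a bound on this statistic hold on one event, and we show that the
split-$\kl$ expression is such a relaxation. The expansion of the wealth over
subsets follows \citet{OC98}.

\begin{proposition}
Theorem~\ref{thm:rpb} remains true if $2K_tT$ is replaced by $2T$ in the
definition of $\varepsilon_t(\rho)$.
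\end{proposition}

\begin{proof}
It suffices to prove \eqref{eq:excess} for the new $\varepsilon_t$, with
strict inequality unless its left side is $1$. We drop the index $t$ where
possible. Let $g=1-f\ge0$ and $G(h)=\E_Z[g(h,Z)]$, and define
\[
M(h)=\sup_{c>0}\prod_{i=1}^m\frac{c+g(h,Z_i)}{c+G(h)}\ge1.
\]
Condition on $(\pi_{t-1}^*,\gamma_t)$ and fix $h$. If $G(h)=0$, then $M(h)=1$
almost surely. Otherwise put $V_i=g(h,Z_i)/G(h)$ and $q=G(h)/(c+G(h))$. The
product equals
\[
\prod_{i=1}^m(1-q+qV_i)
=\sum_{A\subseteq\{1,\dots,m\}}q^{|A|}(1-q)^{m-|A|}\prod_{i\in A}V_i.
\]
Each coefficient is largest at $q=|A|/m$, and each $\prod_{i\in A}V_i$ is
nonnegative with mean $1$. Hence $\E[M(h)]\le\xi(m)\le2\sqrt m$.

Repeat Steps~1 and~2 with $W=\sum_t\E_{\pi_{t-1}^*}[M_t]/(2T\sqrt{m_t})$. With
probability at least $1-\delta$, for all $t$ and all $\rho$ of finite
divergence,
\[
\eta:=\tfrac1m\E_\rho[\ln M]<\varepsilon:=\varepsilon_t(\rho).
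\]
(For infinite divergence, $\Ex_t(\rho)=1$ and there is nothing to prove.) Let
$\hat\E$ average over $h\sim\rho$ and a uniformly chosen triple, and put
$\bar G=\E_\rho[G]$. By the definition of $M$ and concavity of $\ln$,
\begin{equation}\label{eq:wealth}
\hat\E[\ln(c+g)]\le\eta+\ln(c+\bar G)
\end{equation}
for all $c>0$, and hence also for $c=0$ by taking the limit.

By \eqref{eq:split}, $g=\sum_j\alpha_jg_j$ with $g_j=\one[f<b_j]$. Put
\[
a_j=\hat\E[g_j],\qquad
r_j=1-\kl^{-1,+}(1-a_j,\varepsilon),\qquad
r=\sum_j\alpha_jr_j.
\]
The two sides of \eqref{eq:excess} are $1-\bar G$ and $1-r$. The claim is
immediate if $r=0$, so assume that $J=\{j:\alpha_jr_j>0\}$ is nonempty. For
$j\in J$ we have $0<r_j<a_j$ and $\kl(a_j\|r_j)=\varepsilon$. Set
\[
c_j=\frac{r_j(1-a_j)}{a_j-r_j},\qquad R_j=\frac{c_j+g_j}{c_j+r_j}.
\]
Then $R_j=a_j/r_j$ when $g_j=1$, and $R_j=(1-a_j)/(1-r_j)$ when $g_j=0$. Thus
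$\hat\E[\ln R_j]=\varepsilon$. With $c=\sum_{j\in J}\alpha_jc_j$ we have
\[
\frac{c+g}{c+r}\ge\sum_{j\in J}\frac{\alpha_j(c_j+r_j)}{c+r}\,R_j,
\]
and the weights on the right sum to $1$. Concavity of $\ln$ gives
$\hat\E[\ln(c+g)]\ge\varepsilon+\ln(c+r)$. Together with \eqref{eq:wealth} and
$\eta<\varepsilon$, this yields $\bar G>r$.
\end{proof}

\end{document}
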